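# Performance Limits and Utility–Outage Tradeoffs in Energy Harvesting Nodes with Finite Storage and Dependent Replenishment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor node that lives on harvested energy must spend it evenly without running down its battery. For a battery of size $M$, Srivastava and Koksal gave a scheme with a utility gap of order $(\log M)^2/M^2$ and a polynomially small discharge probability. We consider concave utilities with nonzero curvature at the mean replenishment rate $\mu$, and stationary ergodic replenishment whose centered $n$-slot sums have $p$th moments $O(n^{pH})$, where $1/2\le H<1$ and $pH>1$. This allows long-range dependence. We find the worst-case order of the optimal gap for every such $p$ and $H$. For $H=1/2$ it is $M^{-2}$ when $p>4$, whereas for $p=4$ some process forces $(\log M)^3/M^2$ along a sequence of battery sizes. For $H=1/2$ and $p>4$, under an invariance principle with variance $\sigma^2$ and a large deviations condition with exponent $\theta$, we achieve any outage exponent $\alpha<\theta$ with a gap asymptotically at most $\pi^2\sigma^4|U''(\mu)|/[2(1-\alpha/\theta)^2M^2]$. For i.i.d. or bounded $\psi$-mixing replenishment, no causal scheme does better.

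## I. Introduction

Energy harvesting lets a sensor operate for years in places where batteries cannot be replaced. Sunlight, wind and vibration are irregular, however, and their fluctuations may be correlated over long periods. A node that follows these fluctuations loses utility, because the returns on power are diminishing. A node that ignores them overflows its battery at some times and empties it at others.

Srivastava and Koksal [1, Theorem 1] quantified this tension for replenishment without long-range dependence. Their two-level scheme comes within $\Theta((\log M)^2/M^2)$ of the utility available with an unlimited battery, and its discharge probability decays polynomially in $M$.

In this paper, we strengthen both conclusions and identify the assumptions that govern them. First, we give a scheme that needs only a moment bound on sums of the replenishment process, with no Markov or mixing structure. Its gap has the optimal worst-case order in each of three regimes. For diffusive input, any moment bound of order above four gives a gap of $O(1/M^2)$, and order four does not suffice. For nondegenerate input with Hurst parameter $H$ and enough moments, the optimal gap is $\Theta(M^{-2(1-H)/H})$.

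Second, we consider diffusive input that also satisfies an invariance principle and a large deviations condition. We show that an *exponentially* small outage probability then costs only a constant factor in the gap. We determine that factor exactly for i.i.d. and finite-state Markov input meeting these conditions.

Several earlier works treat related problems. The two-level control in [1] originates with Tse, Gallager and Tsitsiklis [2]. The inverse-square order for Markov input goes back to that work and to Tse [3], and we do not claim it as new. Castiglione and Matz [4] proved an $\Omega(1/M^2)$ lower bound and an $O((\log M)^2/M^2)$ upper bound for Markov energy harvesting. Closest to Section III is the work of Lifshits and Setterqvist [5], who solved the causal problem of staying within a fixed distance of a Brownian path at least quadratic cost. The tangent-shaped control and the constant $\pi^2$ are theirs. Outages do not arise in their model, since its control is unbounded. The noncausal Brownian problem is solved in [6]. Kabluchko and Lifshits [7] treat fractional Brownian motion noncausally, with a quadratic penalty in place of a capacity constraint. Exponentially small shortage probabilities are known for fixed demand [8], [9] and for two-level control with a fixed spread [10]. These works do not give the tradeoff between the outage exponent and the gap constant, or the optimal gap under general dependence.

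Section II states the problem and gives the order-optimal scheme and its limits. Section III gives the tradeoff with outage, and Section IV concludes. The proofs are in the appendices.

## II. Approaching Maximum Utility Under Dependent Replenishment

### A. System Model and Problem Statement

We use the battery model of [1]. The replenishment $\{r(t),t\in\mathbb Z\}$ is nonnegative, stationary and ergodic, with mean $\mu\in(0,\infty)$. Starting from a fixed $B(0)\in(0,M]$,
$$B(t)=\min\{M,\,B(t-1)-e(t-1)+r(t)\},\qquad 0\le e(t)\le B(t).$$
A scheme is *causal* if $e(t)$ depends only on $\{r(i),i\le t\}$ and independent randomization. A *clairvoyant* scheme may also use the future.

The utility $U:[0,\infty)\to\mathbb R$ is concave, nondecreasing, and twice continuously differentiable near $\mu$, with $U''(\mu)<0$. Fix a minimum service level $c\in(0,\mu)$ and put $d=\mu-c$. The *gap* and *outage probability* of a scheme are
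$$\Delta(M)=U(\mu)-\mathbb E\Big[\liminf_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau U(e(t))\Big],\qquad 
p_{\rm out}(M)=\mathbb E\Big[\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau \mathbf 1\{e(t)<c\}\Big].$$
Every discharge $B(t)=0$ is an outage, so $p_{\rm out}$ bounds the discharge probability of [1]. Unlike a discharge, an outage cannot be avoided by idling.

Write $X(s,t]=\sum_{s<i\le t}(r(i)-\mu)$ and $X_n=X(0,n]$. Let $e_o(t)=(B(t-1)-e(t-1)+r(t)-M)^+$ be the overflow. Define the nonnegative *loss* $\ell(t)$ by
$$\varphi(z)=U(\mu)+U'(\mu)z-U(\mu+z),\qquad \ell(t)=\varphi(e(t-1)-\mu)+U'(\mu)e_o(t).$$

**Lemma 1.** *For every scheme, causal or clairvoyant,*
$$\Delta(M)=\mathbb E\Big[\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\ell(t)\Big]\ge\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb E\,\ell(t).\tag{1}$$
*Moreover, $Y=X(t,t+n]+B(t)-B(t+n)$ satisfies $Y\ge-n\mu$ and*
$$\sum_{t<i\le t+n}\ell(i)\ge n\,\varphi(Y/n).\tag{2}$$

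The proof is in Appendix A. We ask how small $\Delta$ and $p_{\rm out}$ can be made together as $M\to\infty$.

### B. An Order-Optimal Energy Management Scheme

We use two conditions. The first controls the gap, and the second is needed only for exponential outage bounds.

**(A1)** For given $H\in[1/2,1)$ and $p>1/H$, $\ \mathbb E|X_n|^p=O(n^{pH})$, with $\mathbb E|X_1|^p<\infty$.

**(A2)** The limit $\Lambda(s)=\lim_n n^{-1}\log\mathbb E\exp(s\sum_{t=1}^nr(t))$ exists for $s\le0$. The function $\Psi(s)=\Lambda(-s)+cs$ has a root $\theta>0$ at which it is differentiable, with $\Psi'(\theta)>0$.

The kinds of input used as examples in [1] satisfy (A1) with $H=1/2$ and every $p>2$. These are i.i.d. processes with all moments, Gaussian processes with absolutely summable covariance (truncated at zero), and either of these plus a periodic term (with a uniformly random phase).

Let $Q=\sup_{n\ge0}\big(cn-\sum_{-n<t\le0}r(t)\big)$ be the deficit that results from always spending $c$. Define
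$$\rho(L)=\begin{cases}L^{-2(1-H)/H},& pH>2,\\ (\log L)^{p-1}L^{2-p},& pH=2,\\ L^{-p(1-H)},& pH<2.\end{cases}$$

**Theorem 1.** *Assume (A1). There are constants $C,L_0$ such that, whenever $\mu\le R\le M-L_0$, a scheme depending only on the current battery level never discharges the battery and achieves*
$$\Delta(M)\le C\rho(M-R),\qquad p_{\rm out}(M)\le\mathbb P(Q>R).$$
*Here $\mathbb P(Q>R)=O(R^{-p(1-H)})$. If (A2) also holds, then $\mathbb P(Q>R)=e^{-(\theta+o(1))R}$.*

In particular, for $H=1/2$, $p>4$ and $R=M/2$, the gap is $O(M^{-2})$. Under (A2), the outage probability is exponentially small at the same time.

We describe the scheme here and analyze it in Appendix B. The lowest $R$ units of the battery form a reserve. The rest is a working range of length $L=M-R$ and center $m=R+L/2$. For an odd nondecreasing *profile* $v:\mathbb R\to[-d,d]$, set
$$e(t)=\begin{cases}\mu+v(B(t)-m),&B(t)>c,\\0,&B(t)\le c.\end{cases}\tag{3}$$
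Theorem 1 uses a staircase profile. Let $J=\lceil\frac{1-H}{H}\log_2(L/\mu)\rceil$ and, for $0\le j\le J$,
$$u_j=2^{j-J}d,\qquad w_j\propto\frac1{(j+1)^2}+\frac1{J+1}+\frac1{(J+1-j)^2},\qquad\sum_{j=0}^Jw_j=\frac L2.\tag{4}$$
Put $s_j=\sum_{i<j}w_i$. For $b>0$, let $v(b)=u_j$, where $j\le J$ is the largest index with $s_j\le b$.

The battery can cross step $j$ only if the input outruns the drift $u_j$ by about $w_j$. This event concerns the input alone, so (A1) bounds its probability. The three terms of $w_j$ serve the three regimes of $\rho$, and the scheme does not depend on $p$ or $U$.

### C. Limits of Energy Management Under Moment Conditions

None of the three rates in Theorem 1 can be improved.

**Theorem 2.** *Let $H\in[1/2,1)$ and $p>1/H$.*

*(a) If (A1) holds with $p>2$ and $\liminf_n\mathbb EX_n^2/n^{2H}>0$, then every scheme, even a clairvoyant one, has $\Delta(M)=\Omega(M^{-2(1-H)/H})$.*

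*(b) If $pH<2$, there is a bounded process satisfying (A1) for which every scheme, even a clairvoyant one, has $\Delta(M)=\Omega(\rho(M))$.*

*(c) If $pH=2$, there are a bounded process satisfying (A1) and sizes $M_k\to\infty$ for which every causal scheme has $\Delta(M_k)=\Omega(\rho(M_k))$. For $p=4$ and $H=1/2$, this process has the same $\Lambda$ on all of $\mathbb R$, the same asymptotic variance and the same Brownian scaling limit as an i.i.d. process uniform on $\{\mu/2,3\mu/2\}$.*

The proof is in Appendix C. In (c), a drought repeatedly doubles in intensity and ends at an unpredictable stage, so the node cannot tell when to spend its stored energy. Escalating inputs with an uncertain end are a familiar device in one-way trading [11].

Part (c) also explains the role of (A1). The theorem in [1] is stated assuming only that $\Lambda$ and the asymptotic variance exist. Our process has both, yet forces a gap of order $(\log M_k)^3/M_k^2$. Some further uniformity is therefore needed even for the rate in [1]. The proof there uses it implicitly when an $M$-dependent drift is inserted into a fixed-drift estimate.

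**Example 1 (Long-range dependence).** Let $\xi(t)$ be a standard stationary Gaussian sequence with covariance asymptotic to a positive multiple of $n^{2H-2}$, where $1/2<H<1$. Let $r(t)=f(\xi(t))$, with $f$ nonnegative, nondecreasing, nonconstant and Lipschitz.

The covariance matrix of $n$ consecutive terms has norm $O(n^{2H-1})$. Gaussian concentration thus gives $\mathbb P(|X_n|>x)\le2\exp(-x^2/(Cn^{2H}))$, and (A1) holds for every $p>1/H$. Gaussian integration by parts and the Cauchy–Schwarz inequality give $\mathbb EX_n^2\ge(\mathbb Ef'(\xi(0)))^2\operatorname{var}\sum_{t=1}^n\xi(t)=\Omega(n^{2H})$.

The optimal gap is therefore $\Theta(M^{-2(1-H)/H})$. With $R=M/2$, a union bound over $n$ shows that this order is attained with $p_{\rm out}\le\exp(-\Omega(M^{2-2H}))$, the tail shape known from fractional Brownian storage [12].

## III. The Tradeoff Between Utility and Outage

### A. An Asymptotically Optimal Energy Management Scheme

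A family of schemes, one for each $M$, has *outage exponent* $\liminf_{M\to\infty}-M^{-1}\log p_{\rm out}(M)$. To obtain constants, we add an invariance principle.

**(A3)** The process $n^{-1/2}X_{\lfloor ns\rfloor}$, $s\ge0$, converges weakly to $\sigma W(s)$, where $\sigma>0$ and $W$ is standard Brownian motion.

For $0\le\alpha<\theta$, let
$$\Gamma(\alpha)=\frac{\pi^2\sigma^4|U''(\mu)|}{2\,(1-\alpha/\theta)^2}.$$

**Theorem 3.** *Assume (A1) with $H=1/2$ and some $p>4$, together with (A2) and (A3). For every $\alpha\in[0,\theta)$, there is a family of schemes of the form (3) with outage exponent at least $\alpha$ and*
$$\limsup_{M\to\infty}M^2\Delta(M)\le\Gamma(\alpha).$$

The proof is in Appendix D. We reserve a fraction $\alpha/\theta$ of the battery. On the rest we use the tangent profile of [5], made steeper near the ends so that (A1) controls the boundary losses.

By Theorem 2(c), $p>4$ cannot be relaxed to $p=4$. We also note that [1, Theorem 2] rules out exponential decay together with a vanishing gap. Its argument keeps the law of the consumption process fixed as $M$ grows. Theorems 1 and 3 show that its conclusion does not extend to schemes tuned to $M$.

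### B. Limits of the Tradeoff

Let $\psi(k)$ be the smallest number such that $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le\psi(k)\mathbb P(A)\mathbb P(A')$ whenever $A$ depends on $\{r(t),t\le0\}$ and $A'$ on $\{r(t),t>k\}$. The process is *$\psi$-mixing* if $\psi(k)\to0$.

**Theorem 4.** *Under (A2), no family of schemes has outage exponent above $\theta$. Suppose also that (A3) holds and that $r$ is i.i.d., or bounded and $\psi$-mixing. Then every causal family with outage exponent at least $\alpha\in[0,\theta)$ satisfies*
$$\liminf_{M\to\infty}M^2\Delta(M)\ge\Gamma(\alpha).$$

The proof, in Appendix E, shows that the outage requirement makes the lowest fraction $\alpha/\theta$ of the battery unavailable for smoothing. A test function then bounds the loss on the remainder.

Theorems 3 and 4 thus match for i.i.d. input with a moment of order above four and $\mathbb P(r(0)<c)>0$. They also match for functions of an irreducible aperiodic finite Markov chain with $\sigma>0$ that satisfy (A2).

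**Example 2 (Gaussian channel).** Let $U(e)=\log_2(1+\gamma e)$, let $r(t)$ be i.i.d. exponential, and take $c=\mu\ln2$. Then $\sigma=\mu$ and $\theta=1/\mu$. The least rate loss at outage exponent $\alpha<1/\mu$ is
$$\frac{\pi^2\gamma^2\mu^4\,(1+o(1))}{2\ln2\,(1+\gamma\mu)^2(1-\alpha\mu)^2M^2}.$$
Demanding half of the largest possible exponent multiplies the loss by four.

## IV. Conclusions

A moment bound on the accumulated replenishment determines the worst-case order of the utility gap, with a transition at $pH=2$. Under the conditions of Section III, exponentially rare outages are compatible with an inverse-square gap. For i.i.d. and bounded $\psi$-mixing input meeting those conditions, their price is exactly the factor $(1-\alpha/\theta)^{-2}$. We have not determined the leading constant for $H>1/2$, and we have not treated a finite data buffer.

## Appendix A: Proof of Lemma 1

In all appendices we choose units so that $\mu=1$. The constant $C$ may change from line to line, and $\asymp$ denotes equality up to constant factors. The *frequency* of an event is the upper limit of the fraction of slots in which it occurs.

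Put $\kappa=|U''(1)|/2$. The function $\varphi$ is convex and nonnegative, and $\varphi(z)=(\kappa+o(1))z^2$ as $z\to0$. Hence there are $\kappa_1,\kappa_2>0$ with
$$\varphi(z)\ge\kappa_1\min\{z^2,1\}\quad(z\ge-1),\qquad\varphi(z)\le\kappa_2z^2\quad(|z|\le1).\tag{5}$$

Let $y(t)=e(t-1)-1+e_o(t)\ge-1$. Then $B(t)-B(t-1)=r(t)-1-y(t)$ and
$$U(1)-U(e(t-1))=\ell(t)-U'(1)y(t).$$
The sum $\sum_{t=1}^\tau y(t)=X_\tau+B(0)-B(\tau)$ is $o(\tau)$ almost surely and has bounded expectation. This gives the equality in (1). The inequality follows from Fatou's lemma, since $U\ge U(0)$.

Since $U$ is nondecreasing, $\ell(t)\ge\varphi(y(t))$. As $Y=\sum_{t<i\le t+n}y(i)$, Jensen's inequality gives (2). ∎

## Appendix B: Proof of Theorem 1

We first compare the battery with constant-rate queues, and then bound their tails. For $u>0$ let
$$V_u^\pm(t)=\sup_{n\ge0}\big(\pm X(t-n,t]-un\big),\qquad V_u=\max\{V_u^+,V_u^-\}.$$
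These processes are finite, stationary and ergodic, and $V_d^-(0)=Q$.

**Lemma 2.** *Suppose $R\ge1$ and $v(L/2-w_*)=d$ for some $w_*\in[4,L/2]$. Then scheme (3) is feasible, $B(t)>0$ for all $t$, and $p_{\rm out}\le\mathbb P(Q>R)$. If $0\le s\le L/2$, $w\ge4$ and $v\ge u>0$ on $(s,\infty)$, then almost surely*
$$\text{frequency of }\{|B(t)-m|\ge s+w\}\le\mathbb P(V_u\ge w/2).\tag{6}$$
*Finally,*
$$\Delta\le\mathbb E\Big[\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\varphi(v(B(t)-m))\Big]+C\,\mathbb P(V_d\ge w_*/2).\tag{7}$$

*Proof.* If $c<B\le R+w_*$, then $e=c<B$. If $B>R+w_*$, then $e\le2<B$. So the scheme is feasible and the battery stays positive. An outage occurs exactly when $B\le c$.

We have $e\ge1+u$ when $B>m+s$, and $e\le1-u$ when $B<m-s$. Since $X_t/t\to0$, the battery cannot stay in either region forever.

For large $t$, let $t_0<t$ be the last time before $t$ with $B(t_0)\le m+s$. Then
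$$B(t)+e_o(t)\le m+s+X(t_0,t]+(t-t_0)-(1+u)(t-t_0-1)\le m+s+2+V_u^+(t).\tag{8}$$
If $B(t)<m-s$, let $t_0$ instead be the last time before $t$ with $B(t_0)\ge m-s$. There is no overflow in $(t_0,t]$, and $e(t_0)\le2$. Hence $B(t)\ge m-s+X(t_0,t]-1+u(t-t_0-1)$. For all large $t$, therefore,
$$B(t)\ge m-s-2-V_u^-(t).\tag{9}$$
Since $w-2\ge w/2$, (6) follows from the ergodic theorem.

Now take $s=L/2-w_*$ and $u=d$. By (9), an outage implies $V_d^-(t)\ge R+w_*-2-c$, which exceeds both $R$ and $w_*/2$. The outage frequency is thus at most $\min\{\mathbb P(Q>R),\mathbb P(V_d\ge w_*/2)\}$.

For the overflow, put $D(t)=(V_d^+(t)-w_*+2)^+$. By (8), $e_o(t)\le D(t)$ for large $t$. Also $V_d^+(t)\ge V_d^+(t-1)+r(t)-2$ and $r(t)\ge e_o(t)$. Using the first fact when $D(t-1)=0$ and the other two otherwise,
$$e_o(t)\le D(t)-D(t-1)+2\cdot\mathbf 1\{D(t-1)>0\}.$$
Since $D(\tau)\le V_d^+(0)+2\max_{k\le\tau}|X_k|=o(\tau)$, the average overflow is at most $2\mathbb P(V_d\ge w_*/2)$. Substituting the outage and overflow bounds into (1) gives (7). ∎

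**Lemma 3.** *Under (A1), for $0<u\le1\le w$,*
$$\mathbb P(V_u\ge w)\le Cu^{-pH}w^{-p(1-H)}.\tag{10}$$
*Under (A2), $\mathbb P(Q>b)=e^{-(\theta+o(1))b}$ as $b\to\infty$, and there are integers $n(b)=O(b)$ with*
$$\mathbb P\Big(c\,n(b)-\sum_{t=1}^{n(b)}r(t)>b\Big)\ge e^{-(\theta+o(1))b}.\tag{11}$$

*Proof.* Let $X_n^*=\max_{0\le k\le n}|X(-k,0]|$. We use the standard dyadic maximal inequality (cf. [13]). An initial segment of $2^i$ slots is a disjoint union of at most one dyadic block of each length. Since $H>1/p$,
$$\|X^*_{2^i}\|_p\le C\sum_{l=0}^i2^{(i-l)/p}2^{lH}\le C2^{iH}.$$
With $n_0=w/u$, Markov's inequality gives
$$\mathbb P(V_u\ge w)\le\sum_{i\ge0}\mathbb P\big(X^*_{2^{i+1}n_0}\ge2^iw\big)\le C\,(n_0^H/w)^p\sum_{i\ge0}2^{-ip(1-H)},$$
which is (10).

Glynn and Whitt [8, Theorem 1] proved the following. Let $S_n$ be the partial sums of a stationary sequence. Suppose $n^{-1}\log\mathbb Ee^{sS_n}$ has a finite limit $\Psi(s)$ near $\theta>0$, with $\Psi(\theta)=0$ and $\Psi'(\theta)>0$, and that $\mathbb Ee^{\theta S_n}<\infty$ for all $n$. Then $b^{-1}\log\mathbb P(\sup_nS_n>b)\to-\theta$. Applied to $S_n=cn-\sum_{-n<t\le0}r(t)\le cn$, this gives the tail of $Q$.

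By convexity, $\Psi(\theta/2)<0$. Chernoff's bound then gives $\sum_{n>Cb}\mathbb P(S_n>b)\le e^{-2\theta b}$ for a suitable $C$ and all large $b$. Since $\mathbb P(Q>b)\le\sum_n\mathbb P(S_n>b)$, some $n\le Cb$ satisfies (11). ∎

We now prove Theorem 1. The unnormalized weights in (4) sum to less than $5$, so $w_j$ is at least $L/10$ times each of its three terms. In particular, $w_j\ge4$ for large $L$, and Lemma 2 applies with $w_*=w_J$. Together with Lemma 3, it gives the claims about discharge and outage.

For the gap, note that
$$v(B-m)^2\le u_0^2+4\sum_{j<J}u_j^2\,\mathbf 1\{|B-m|\ge s_j+w_j\}.$$
Put $q=p(1-H)$. By (5), (6), (7) and (10),
$$\Delta\le Cu_0^2+C\sum_{j=0}^Ju_j^{2-pH}w_j^{-q},\qquad u_0\asymp L^{-(1-H)/H}.$$

- If $pH>2$, the sum is at most $Cu_0^{2-pH}L^{-q}\sum_{j\ge0}2^{-j(pH-2)}(j+1)^{2q}\le Cu_0^2$.
- If $pH=2$, it is at most $C(J+1)^{1+q}L^{-q}$, and $q=p-2$.
- If $pH<2$, it is at most $CL^{-q}\sum_{i\ge0}2^{-i(2-pH)}(i+1)^{2q}\le CL^{-q}$.

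In every case, both the sum and $u_0^2$ are $O(\rho(L))$. ∎

## Appendix C: Proof of Theorem 2

**Part (a).** The variables $X_n/n^H$ are bounded in $L^p$ with $p>2$, and their second moments are eventually bounded below. By Hölder's inequality, there is an $\varepsilon>0$ with $\mathbb P(|X_n|\ge\varepsilon n^H)\ge\varepsilon$ for all large $n$.

Take $n=\lceil(2M/\varepsilon)^{1/H}\rceil$, which exceeds $M$ for large $M$. In any window of $n$ slots, $|Y|\ge M$ with probability at least $\varepsilon$. By (2) and (5), the expected loss in the window is at least $\varepsilon\kappa_1M^2/n$. By (1), $\Delta\ge\varepsilon\kappa_1M^2/n^2$, as required.

**A construction for (b) and (c).** For each *type* $k\ge1$, we choose a depth $a_k$ and durations $T_{k,j}=2^{-j}T_{k,0}$, $0\le j\le J_k$. We require that all the $T_{k,j}$ be distinct powers of two, and that
$$T_{k,J_k}\ge2a_k,\qquad\sum_kT_{k,0}^{pH}a_k^{-p}<\infty.\tag{12}$$

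A *block* of type $k$ and index $N\in\{0,\dots,J_k\}$ is a finite sequence made of phases $0,\dots,N$ followed by a recovery. Phase $j$ has $T_{k,j}$ entries equal to $-a_k/T_{k,j}$. The recovery has $T_{k,0}$ entries equal to $(N+1)a_k/T_{k,0}$. A block sums to zero and has length at most $3T_{k,0}$. Its entries are at most $a_k/T_{k,J_k}\le1/2$ in absolute value.

Draw blocks independently, with $\mathbb P(\text{type }k,\,N\ge j)$ proportional to
$$\nu_{k,j}=T_{k,j}^{pH-1}a_k^{-p}.$$
This is possible because $\nu_{k,j}$ decreases in $j$ and (12) holds. By (12), the mean block length $\bar T$ is also finite.

Let $\tilde x(t)$ be the stationary, ergodic version of the concatenated blocks, with partial sums $\tilde X_n$. Blocks of type $k$ with $N\ge j$ start at rate $\lambda\nu_{k,j}$ per slot, for a constant $\lambda>0$. Set
$$r(t)=1+\tilde x(t)+\epsilon(t),$$
where the *noise* $\epsilon(t)$ is i.i.d., uniform on $\{\pm1/2\}$ and independent of $\tilde x$. Then $r$ is stationary and ergodic, has mean $1$, and takes values in $[0,2]$.

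The noise satisfies (A1), so it remains to check $\tilde x$. Extend a random block by zeros, and let $S(t)$ be its sum over $(t,t+n]$. Only the two blocks at the ends of a window contribute to $\tilde X_n$. Summing over the possible starting slots of a block,
$$\mathbb E|\tilde X_n|^p\le2^{p-1}\,\bar T^{-1}\,\mathbb E\sum_{t\in\mathbb Z}|S(t)|^p.$$

For a constant piece with duration $T$ and total $\pm a$, the sliding sums have $\ell^1$ norm $an$ and supremum norm $a\min\{1,n/T\}$. Their $\ell^p$ norm is therefore at most $an^{1/p}\min\{1,n/T\}^{1-1/p}$. Pair each phase with a share $a_k$ of the recovery, whose duration is at least that of the phase. Minkowski's inequality gives
$$\begin{aligned}\|\tilde X_n\|_p&\le C\sum_{k,j}\nu_{k,j}^{1/p}a_kn^{1/p}\min\{1,n/T_{k,j}\}^{1-1/p}\\&=Cn^H\sum_{k,j}\min\Big\{(T_{k,j}/n)^{H-1/p},\,(n/T_{k,j})^{1-H}\Big\}.\end{aligned}$$
The durations are distinct powers of two, so the last sum is bounded uniformly in $n$. This proves (A1).

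**Part (b).** Take $a_k=2^k$, $J_k=0$ and $T_{k,0}=2a_k$, which satisfy (12). Given a large $M$, choose $k$ with $2M\le a_k<4M$. A phase of type $k$ has a nonpositive noise sum with probability at least $1/2$. In that case $Y\le-a_k/2$ over the phase, and by (2) and (5) its loss is at least $\kappa_1a_k/8$. Hence
$$\Delta\ge\lambda\nu_{k,0}\kappa_1a_k/16\asymp M^{-p(1-H)}.$$

**Part (c).** Here $p=2/H>2$. With $i_k=\lceil p\rceil^k$, take
$$a_k=2^{i_k},\quad J_k=\lfloor(p-2)i_k/8\rfloor,\quad T_{k,j}=2^{2J_k+1-j}a_k,\quad M_k=(J_k+1)a_k/2.$$
The durations are distinct because $i_{k+1}>i_k+2J_k$. Also $T_{k,0}^2a_k^{-p}\le4a_k^{-(p-2)/2}$, so (12) holds.

Consider a causal scheme with battery $M_k$. Condition on a block of type $k$ starting at a given slot, on all earlier blocks, on the whole noise sequence and on the randomization. We drop the index $k$. Conditionally, $\mathbb P(N\ge j)=2^{-j}$.

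The input up to the end of phase $j$ is the same for all $N\ge j$. By causality, the value of $-Y$ over phase $j$ is then a number $Y_j\le T_j$ that does not depend on which $N\ge j$ occurs.

Suppose the noise has a nonpositive sum over the $T_0+\dots+T_J$ slots beginning with the block. This has probability at least $1/2$. Feasibility on the event $N=J$ then forces
$$\sum_{j=0}^JY_j\ge(J+1)a-M=(J+1)a/2.$$
By (2), (5) and the Cauchy–Schwarz inequality, the conditional expected loss in the block is at least
$$\sum_{j=0}^J2^{-j}\frac{\kappa_1(Y_j^+)^2}{T_j}=\frac{\kappa_1}{T_0}\sum_{j=0}^J(Y_j^+)^2\ge\frac{\kappa_1(J+1)a^2}{4T_0}.$$
Blocks of this type start at rate $\lambda T_0a^{-p}$. By (1),
$$\Delta(M_k)\ge\tfrac18\lambda\kappa_1(J_k+1)a_k^{2-p}\asymp(\log M_k)^{p-1}M_k^{2-p}.$$

Finally, let $p=4$ and $H=1/2$. Since $a_k/T_{k,J_k}\to0$, we have the deterministic bound
$$|\tilde X_n|\le2\sup_k\min\{(J_k+1)a_k,\;na_k/T_{k,J_k}\}=o(n).$$
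Thus $\tilde x$ does not affect $\Lambda$.

The total depth $(N+1)a_k$ of a random block has second moment at most $C\sum_k(J_k+1)^2a_k^{-1/2}<\infty$. The largest depth among the blocks meeting $[0,n]$ is therefore $o(\sqrt n)$ in probability, and so is $\max_{i\le n}|\tilde X_i|$. Hence $r$ has the Brownian limit of the noise. By (A1), $X_n^2/n$ is uniformly integrable, so $\mathbb EX_n^2/n\to1/4$. ∎

## Appendix D: Proof of Theorem 3

Take $R=1+\alpha M/\theta$, so that $L\sim(1-\alpha/\theta)M$. Fix $\beta>4/(p-4)$ and $\eta\in(0,1)$. For $|z|<1/2$ let
$$g(z)=\sigma^2\pi\tan(\pi z)\max\{1,|\eta\tan\pi z|^\beta\}.$$
Use the odd profile with $v(b)=\min\{g(b/L)/L,\,d\}$ for $0\le b<L/2$ and $v(b)=d$ for $b\ge L/2$. Write $z(t)=(B(t)-m)/L$. In Steps 1 and 2, constants may depend on $\eta$.

**Step 1: The ends of the working range.** Put $z_i=1/2-2^{-i}$ for $i\ge2$, so that $g(z_i)\asymp2^{i(1+\beta)}$. Let $I$ be the first index with $g(z_I)\ge dL$. Then $2^{I(1+\beta)}\asymp L$ and $w_*=L2^{-I}\to\infty$. Lemma 2 applies for large $L$, and Lemma 3 gives an outage exponent of at least $\alpha$.

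For $2\le i\le I$, apply (6) and (10) with $s=Lz_i$, $w=L2^{-i-1}$ and $u=v(s)\asymp2^{i(1+\beta)}/L$. Since $uw\asymp2^{i\beta}$,
$$\text{frequency of }\{|z(t)|\ge z_{i+1}\}\le C2^{-i\beta p/2}.\tag{13}$$

Fix $k\ge2$ and let $G(z)=g(\min\{|z|,z_{k+1}\})^2$. On $|z|<z_{k+1}$ we have $\varphi(v)\le(\kappa+o(1))G(z)/L^2$. On $z_{i+1}\le|z|<z_{i+2}$ we have $|v|\le C2^{i(1+\beta)}/L$, and this bound with $i=I$ holds everywhere. The last term of (7) is at most $C2^{-I\beta p/2}$. Therefore
$$L^2\Delta\le(\kappa+o(1))\,\bar G_L+C\sum_{i\ge k}2^{i(2+2\beta-\beta p/2)},\tag{14}$$
where $\bar G_L=\mathbb E[\limsup_\tau\tau^{-1}\sum_{t=1}^{\tau}G(z(t))]$. The series converges by the choice of $\beta$.

**Step 2: The interior.** Consider the diffusion $dZ=-g(Z)\,ds+\sigma\,dW$, and let
$$f_\eta(z)=\exp\Big(-\frac2{\sigma^2}\int_0^zg\Big)\le\cos^2\pi z.$$
The function $f_\eta$ is integrable, while $1/f_\eta$ is not integrable at either endpoint. By the scale and speed criteria for one-dimensional diffusions [14, Ch. 23], $Z$ never leaves $(-1/2,1/2)$. From every starting point, it converges in law to the distribution $\Pi_\eta$ with density proportional to $f_\eta$. We claim that
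$$\limsup_{L\to\infty}\bar G_L\le\int G\,d\Pi_\eta.\tag{15}$$

Fix $T>0$ and $\zeta=z_{i+1}$, and let $n=\lfloor TL^2\rfloor$. Let $F_L$ be the supremum of $G(z(n))$ over starting values $z(0)\in[-\zeta,\zeta]$. This is a function of $r(1),\dots,r(n)$ alone. Its shift by $t-n$ bounds $G(z(t))$ whenever $|z(t-n)|\le\zeta$. By the ergodic theorem and (13), for large $L$,
$$\bar G_L\le\mathbb EF_L+C2^{-i\beta p/2}\max G.\tag{16}$$

Along any sequence $L\to\infty$, (A3) and Skorokhod's representation let us assume that $X_{\lfloor L^2s\rfloor}/L\to\sigma W(s)$ uniformly on $[0,T]$, almost surely. Let $Z^z$ be the diffusion driven by $W$ and started at $z$. By uniqueness, all $Z^z$ with $|z|\le\zeta$ lie between $Z^{-\zeta}$ and $Z^\zeta$. Up to time $T$, they therefore stay in one random compact subinterval of $(-1/2,1/2)$.

On a slightly larger compact subinterval, $g$ is Lipschitz. For large $L$, a step starting there involves no truncation at $d$ and no overflow, because the scaled input increments tend to zero uniformly. Such a step reads
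$$z(t)=z(t-1)+\frac{r(t)-1}L-\frac{g(z(t-1))}{L^2}.$$
This is an Euler scheme for $Z$ with step $L^{-2}$. Gronwall's inequality, applied up to the exit time from the larger interval, shows that the error tends to zero uniformly in time and in $|z(0)|\le\zeta$. In particular, no exit occurs for large $L$.

The function $G$ is bounded, continuous, even and nondecreasing in $|z|$, with $G(0)=0$. Hence
$$\limsup_L\mathbb EF_L\le\mathbb EG(\max\{Z^\zeta(T),0\})+\mathbb EG(\min\{Z^{-\zeta}(T),0\}).$$
As $T\to\infty$, the right side tends to $\int G\,d\Pi_\eta$. Letting $i\to\infty$ in (16) then proves (15). Letting $k\to\infty$ in (14) gives
$$\limsup_{L\to\infty}L^2\Delta\le\kappa\int g^2\,d\Pi_\eta.\tag{17}$$

**Step 3: The constant.** On $\{|\tan\pi z|\le1/\eta\}$ we have $f_\eta=\cos^2\pi z$. As $\eta\to0$, the integrals of $f_\eta$ and $g^2f_\eta$ over this set tend to $1/2$ and $\pi^2\sigma^4/2$.

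For $x=\tan\pi z>1/\eta$,
$$f_\eta(z)\le\eta^2\exp\Big(-\int_{1/\eta}^x\frac{2s(\eta s)^\beta}{1+s^2}\,ds\Big)\le\eta^2e^{-((\eta x)^\beta-1)/\beta}.$$
The rest of $\int g^2f_\eta$ is thus at most
$$2\pi\sigma^4\eta^2\int_{1/\eta}^\infty(\eta x)^{2\beta}e^{-((\eta x)^\beta-1)/\beta}\,dx=O(\eta).$$
So $\limsup_{\eta\to0}\int g^2\,d\Pi_\eta\le\pi^2\sigma^4$.

Now let $\eta=\eta(M)\to0$ slowly enough. By (17), $\limsup L^2\Delta\le\kappa\pi^2\sigma^4$, which is the claimed bound. The outage bound $\mathbb P(Q>R)$ does not involve $\eta$. ∎

## Appendix E: Proof of Theorem 4

By the reverse Fatou lemma, $p_{\rm out}\ge\limsup_\tau\tau^{-1}\sum_{t=1}^{\tau}\mathbb P(e(t)<c)$.

If $B(t)\le b$ and $cn-\sum_{t<i\le t+n}r(i)>b$, then an outage occurs in one of the slots $t,\dots,t+n-1$, since otherwise $B(t+n)<0$. Taking $b=M$ in (11) gives $n(M)\,p_{\rm out}\ge e^{-(\theta+o(1))M}$. This proves the first claim.

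**Step 1: The reserve is rarely used.** If $\alpha>0$, fix $b_0\in(0,\alpha/\theta)$. If $\alpha=0$, put $b_0=0$. We claim that
$$\lim_{M\to\infty}\ \limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb P(B(t)<b_0M)=0.\tag{18}$$
This is trivial for $b_0=0$. Otherwise, in the i.i.d. case take $k=0$ and $b=b_0M$. In the bounded case, fix $k$ with $\psi(k)\le1/2$ and take $b=b_0M+k\sup r$.

In both cases, $B(t)<b_0M$ implies $B(t+k)\le b$. Given the history up to $t$, the event in (11), shifted by $t+k$, has at least half of its unconditional probability. Hence
$$\tfrac12e^{-(\theta+o(1))b}\,\mathbb P(B(t)<b_0M)\le\sum_{i=0}^{n(b)-1}\mathbb P(e(t+k+i)<c).$$
Averaging over $t$ and using $\theta b_0<\alpha$ proves (18).

**Step 2: A test function.** Fix $0<\kappa'<\kappa$ and $0<\omega<\pi/(1-b_0)$. Choose a smooth compactly supported $h$ on $\mathbb R$ that equals
$$-2\kappa'\sigma^2\log\cos\big(\omega(z-\tfrac{1+b_0}2)\big)$$
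on $[b_0,1]$. On that interval,
$$\mathcal Ah:=\frac{\sigma^2}2h''-\frac{(h')^2}{4\kappa'}=\kappa'\sigma^4\omega^2.\tag{19}$$

Fix a small $\delta>0$ and let $n=\lfloor\delta M^2\rfloor$. For a window $(t,t+n]$, write
$$z=\frac{B(t)}M,\quad z'=\frac{B(t+n)}M,\quad\chi=\frac{X(t,t+n]}M,\quad y=z+\chi-z',$$
and let $\mathcal L$ be its total loss. Below, $o(1)$ refers to $M\to\infty$ and is uniform in $t$. The constants $C$ do not depend on $\delta$.

On $\{|\chi|\le\sqrt M\}$ we have $My/n\to0$ uniformly, so (2) gives $\mathcal L\ge\kappa'y^2/\delta$ for large $M$. Expanding $h$ around $z+\chi$ and minimizing over $y$,
$$\mathcal L+h(z')\ge h(z+\chi)-h'(z+\chi)y+(\kappa'/\delta-C)y^2\ge F(z+\chi)-C\delta^2,$$
where $F=h-\delta(h')^2/(4\kappa')$. The complementary event has probability $o(1)$ by (A3). Since $\mathcal L\ge0$ and $h,F$ are bounded,
$$\mathbb E\mathcal L+\mathbb Eh(z')\ge\mathbb EF(z+\chi)-C\delta^2-o(1).$$

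The function $F$ is bounded and Lipschitz. For fixed $l$, deleting the first $l$ terms of $\chi$ changes $\mathbb EF(z+\chi)$ by $o(1)$. By causality, replacing the remaining sum by a copy independent of $z$ changes it by at most $\psi(l)\sup|F|$. Apply (A3), and then let $l\to\infty$. With $W$ independent of $z$, Taylor's theorem gives
$$\mathbb EF(z+\chi)=\mathbb EF(z+\sigma W(\delta))+o(1)\ge\mathbb E[h(z)+\delta\,\mathcal Ah(z)]-C\delta^{3/2}-o(1).$$

Now average over $t$. The terms $\mathbb Eh(z')-\mathbb Eh(z)$ telescope, and $\mathcal Ah$ is bounded. By (1), (18) and (19),
$$n\,\Delta(M)\ge\delta\kappa'\sigma^4\omega^2-C\delta^{3/2}-o(1).$$
Thus $\liminf_MM^2\Delta(M)\ge\kappa'\sigma^4\omega^2-C\sqrt\delta$. Letting $\delta\to0$, and then $\kappa'\to\kappa$, $\omega\to\pi/(1-b_0)$ and $b_0\to\alpha/\theta$, gives $\Gamma(\alpha)$. ∎

## References

[1] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage," arXiv:1009.0569.

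[2] D. N. C. Tse, R. G. Gallager and J. N. Tsitsiklis, "Optimal buffer control for variable-rate lossy compression," in *Proc. Allerton Conf.*, 1993.

[3] D. N. C. Tse, *Variable-Rate Lossy Compression and Its Effects on Communication Networks*, Ph.D. thesis, MIT, 1995.

[4] P. Castiglione and G. Matz, "Energy-neutral source-channel coding with battery and memory size constraints," arXiv:1309.0239.

[5] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651.

[6] M. Lifshits and A. Podchishchailov, "Asymptotic distribution of the derivative of the taut string accompanying Wiener process," arXiv:2411.04690.

[7] Z. Kabluchko and M. Lifshits, "Least energy approximation for processes with stationary increments," arXiv:1506.08369.

[8] P. W. Glynn and W. Whitt, "Logarithmic asymptotics for steady-state tail probabilities in a single-server queue," *J. Appl. Probab.*, vol. 31A, 1994.

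[9] V. Deulkar, J. Nair and A. A. Kulkarni, "Sizing storage for reliable renewable integration: A large deviations approach," arXiv:1904.04771.

[10] C. Onyeze, S. R. Sinclair, C. Hssaine and S. Banerjee, "Sequential fair allocation with replenishments: A little envy goes an exponentially long way," arXiv:2508.21753.

[11] R. El-Yaniv, A. Fiat, R. M. Karp and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[12] I. Norros, "A storage model with self-similar input," *Queueing Systems*, vol. 16, 1994.

[13] F. Móricz, "Moment inequalities and the strong laws of large numbers," *Z. Wahrsch. Verw. Gebiete*, vol. 35, 1976.

[14] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.
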